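# Distributed Routing in Acyclic Dynamical Flow Networks with Random Link Failures: Reliability Exponents, Critical Loads and Rare Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed routing is studied in acyclic dynamical flow networks with one origin and one destination. All links, except those leaving the origin, fail independently with known probabilities. The intermediate nodes have degrees of a common order $d$, and a prescribed mean flow stays a fixed margin away from zero and from the mean capacity on every link. The main result concerns networks in which no link between intermediate nodes is bypassed by another path, the failure probabilities are bounded away from zero, and the depth is subexponential in $d$. Among distributed policies carrying the prescribed flow, the least probability of throughput loss equals an explicit sum over the nodes, up to a factor $e^{o(d)}$, whenever that sum is at most one. Each term involves only the links incident to one node, and a memoryless locally responsive policy attains the bound. For regular layered networks of growing degree and arbitrary depth, we find the sharp critical load of distributed routing. For bounded degrees and rare failures, we show that the loss probability can be kept linear in the network size, with an exponent set by a proportional version of the node residual capacity.

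## I. Introduction

A large transportation or data network is almost never intact. If each link is out of service with some small probability, the capacity missing at any time is proportional to the size of the network. A routing policy must then handle many simultaneous failures, each of which pushes flow towards nodes that know nothing about it.

We work with the *dynamical flow networks* of Como, Savla, Acemoglu, Dahleh and Frazzoli [1], [2]. Link densities evolve by conservation of mass, and a *distributed* policy splits the inflow of each node according to the densities on its outgoing links. By [2, Theorems 2 and 3], the largest total capacity reduction that such a policy can always absorb is the *minimum node residual capacity*, and *locally responsive* policies attain it. This is a single budget for the whole network, and it does not grow when nodes are added. It therefore gives no guarantee against damage proportional to the network size. A probabilistic theory is one of the open directions listed in [2, Section VI].

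The difficulty is that the inflow of a node depends on every failure upstream of it, so fluctuations might build up from hop to hop. We show that a suitably weighted locally responsive policy prevents this. Let $f$ be the desired mean flow, and let link $e$ have capacity $c_e$ and failure probability $p_e=1-q_e$. For a node $v$ with incoming links $\mathcal E_v^-$ and outgoing links $\mathcal E_v^+$, put
$$e^{-J_v}=\min_{\theta\ge0}\ \prod_{e\in\mathcal E_v^-}\big(p_e+q_e e^{\theta f_e/q_e}\big)\prod_{e\in\mathcal E_v^+}\big(p_e+q_e e^{-\theta c_e}\big).$$
We prove that the least probability of throughput loss, among distributed policies carrying $f$, is $e^{o(d)}\sum_v e^{-J_v}$ when the sum is at most one. The assumptions are those in the abstract: degrees of order $d\to\infty$, uniform margins, reliable origin links, other failure probabilities bounded below, no bypassed links, and depth $e^{o(d)}$. The lower bound also holds for nodes that have memory and know every failure upstream.

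Two further regimes are treated. In $d$-regular layered networks of identical links, we determine the exact load at which full transfer breaks down as $d\to\infty$, with no restriction on the depth or on the mean flow of the policy. In networks of bounded degree, suppose that every node has a proportional residual capacity exceeding $m$ times the largest link capacity. Then a network with $n$ nodes tolerates an expected number $o(n^{m/(m+1)})$ of random failures.

The subsequent literature on these networks mostly keeps the worst-case viewpoint. Flow control recovers the min-cut margin [3], sequential attacks are studied in [4], and [5] is a survey. Random capacities and random sensing faults have been analyzed for parallel routes [6], [7]. Randomized local failover rules achieve nearly optimal congestion in Clos networks with a constant number of levels and a limited number of adversarial failures [8]. Random sampling preserves the cuts of well-connected undirected graphs [9], but this concerns the existence of a flow, and not its realization by local decisions.

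Several ingredients of our proofs have precedents. Random linear splitting on a layered graph is the $q$-model of granular media [10]. Our depth-free estimate is the usual orthogonality of martingale increments, and it plays the role of the length-free weight bound for regular branching programs [11]. The choice of weights resembles the inversion of market shares in logit models [12]. The exponent $J_v$ has the form of an effective bandwidth criterion [13], and the convexity argument in Section IV is that of Bernstein approximations [14]. The lower bound uses Cramér's change of measure.

The paper thus contributes (i) matching bounds on the loss probability for large degrees, (ii) a convex formulation of reliable flow selection and the critical load of regular layered networks, and (iii) bounds for rare failures in networks of bounded degree.

Section II sets up the model, and Section III states the main result. Section IV treats flow selection and critical loads, Section V treats rare failures, and Section VI concludes. The longer proofs are in the appendices.

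We write $[x]_+=\max\{x,0\}$, $e^+$ for the head of link $e$, and $\|\cdot\|$ for the Euclidean norm. The *parents* of a node are the tails of its incoming links. The letters $K$ and $\kappa$ denote large and small positive constants, which may change from line to line. Unless stated otherwise, they depend only on the parameter $\eta$ introduced below.

## II. Dynamical flow networks with random link failures

**Definition 1 (Flow network).** A *flow network* is a directed multigraph on the nodes $0,\dots,n$, $n\ge2$, with a flow function $\mu_e:\mathbb R_+\to\mathbb R_+$ on each link. Every link points to a node with a larger label. The origin $0$ is the only node without incoming links, and the destination $n$ is the only node without outgoing links. The other nodes are *intermediate*. Each $\mu_e$ is continuously differentiable and strictly increasing, with $\mu_e(0)=0$ and capacity $c_e:=\sup\mu_e\le1$. The *depth* $L$ is the largest number of intermediate nodes on a path.

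**Definition 2 (Random failures and loss probability).** The link states $\xi_e\in\{0,1\}$ are independent and constant in time, with $\mathbb P(\xi_e=0)=p_e=1-q_e$. Links leaving the origin have $p_e=0$. A *distributed routing policy* $\mathcal G$ assigns to each node $v<n$ a locally Lipschitz probability vector $G^v(\rho^v)$ over $\mathcal E_v^+$, where $\rho^v=(\rho_e)_{e\in\mathcal E_v^+}$. Given a constant inflow $\lambda_0>0$ and a deterministic initial condition, the densities obey
$$\dot\rho_e=\lambda_v(t)G^v_e(\rho^v)-\xi_e\mu_e(\rho_e),\qquad e\in\mathcal E_v^+, \tag{1}$$
where $\lambda_v(t)=\sum_{e\in\mathcal E_v^-}\xi_e\mu_e(\rho_e(t))$ for $v>0$. The network is *fully transferring* if $\lambda_n(t)\to\lambda_0$. The *loss probability* $P(\mathcal G)$ is the probability that it is not.

**Remark 1.** By acyclicity, the flow on a link leaving $v$ depends only on the states of the links leaving $v$ or a node upstream of $v$. Our lower bounds use no other property of the policy. They therefore also cover policies with memory, and nodes that are told all these states.

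A *flow* is a nonnegative vector $f$ whose totals $f_v:=\sum_{e\in\mathcal E_v^+}f_e$ equal $\lambda_0$ at the origin and $\sum_{e\in\mathcal E_v^-}f_e$ at each intermediate node. The results of [2] compare policies with the same limit flow. We compare policies with the same mean flow.

**Definition 3 (Carried flow).** Let $a_e(T):=T^{-1}\int_0^T\xi_e\mu_e(\rho_e(t))\,dt$. A policy *carries $f$ with tolerance $\delta$* if $\liminf_{T\to\infty}\mathbb E\,a_e(T)\ge f_e-\delta$ for every link $e$.

Fix $\eta\in(0,1/2]$ and an integer $d\ge1$. The first of the following assumptions holds throughout. The second is used only where stated.

**Assumption 1.** Every intermediate node has between $d$ and $d/\eta$ outgoing links, and $\eta\le f_e\le q_ec_e-\eta$ for every link.

**Assumption 2.** A link joining two intermediate nodes is the only directed path between them. Moreover, $p_e\ge\eta$ for every link not leaving the origin.

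The first part of Assumption 2 holds, for example, when the intermediate nodes form layers and are joined only by non-parallel links between consecutive layers.

For $e\in\mathcal E_v^+$, put $g_e:=f_e/f_v$. At an intermediate node, Assumption 1 gives
$$\eta d\le f_v\le \frac d\eta,\qquad |\mathcal E_v^-|\le \frac d{\eta^2},\qquad \frac{\eta^2}d\le g_e\le\frac1{\eta d},\qquad \frac{f_e}{q_e}\le c_e-\eta. \tag{2}$$

**Definition 4 (Weighted policy).** A *weighted policy* has the form
$$G_e^v(\rho^v)=\frac{w_e\psi_e(\rho_e)}{\sum_{j\in\mathcal E_v^+}w_j\psi_j(\rho_j)}, \tag{3}$$
where $w_e>0$, and $\psi_e:\mathbb R_+\to(0,1]$ is continuously differentiable, nonincreasing, and tends to zero at infinity.

These policies are locally responsive in the sense of [1], [2]. The share of a link does not decrease when another density grows, and links with diverging densities are abandoned as long as another link remains. The logit policy of [2, Example 1] is of this form.

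Let $C_v:=\sum_{e\in\mathcal E_v^+}\xi_ec_e$ be the surviving capacity at $v$. Define $\varphi_e(x):=\mu_e(\rho)$, where $\rho$ solves $\mu_e(\rho)=x\psi_e(\rho)$, and put $\varphi_e(\infty):=c_e$. The next lemma is the version of [1, Theorem 1] that we need when links fail completely.

**Lemma 1 (Limit flow).** *Under a weighted policy, for every $\xi$ and every initial condition, the link flows and node inflows converge to limits $\tilde f_e$ and $\tilde\lambda_v$. For each $v<n$ there is $s_v\in[0,\infty]$ such that*
$$\tilde f_e=\xi_e\varphi_e(s_vw_e)\quad(e\in\mathcal E_v^+),\qquad \sum_{e\in\mathcal E_v^+}\tilde f_e=\min\{\tilde\lambda_v,C_v\}. \tag{4}$$

*Proof.* See Appendix B. ∎

In particular,
$$\tilde\lambda_n=\lambda_0-\sum_{v<n}[\tilde\lambda_v-C_v]_+. \tag{5}$$

## III. Reliability of dynamical flow networks

For an intermediate node $v$, define
$$S_v:=\sum_{e\in\mathcal E_v^-}\xi_e\frac{f_e}{q_e}-C_v,\qquad \Lambda_v(\theta):=\log\mathbb E\,e^{\theta S_v},\qquad J_v(f):=-\inf_{\theta\ge0}\Lambda_v(\theta), \tag{6}$$
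and put
$$\Pi(f):=\sum_{0<v<n}e^{-J_v(f)}.$$
The variable $S_v$ is the overload that $v$ would see if each incoming link carried the constant amount $f_e/q_e$ whenever it survived. Under Assumptions 1 and 2, one has $\kappa d\le J_v\le Kd$ (see Appendix A).

We begin with a bound valid for all distributed policies.

**Theorem 1 (Lower bound on the loss probability).** *For every $\eta$ and $\varepsilon>0$ there are $d_0$ and $\delta>0$ with the following property. Under Assumptions 1 and 2 with $d\ge d_0$, every distributed policy that carries $f$ with tolerance $\delta$ satisfies*
$$P(\mathcal G)\ge e^{-\varepsilon d}\min\{1,\Pi(f)\}.$$

*Proof.* See Appendix A. ∎

To attain this bound, we let each node split its inflow among its surviving links in proportion to fixed weights, for as long as the capacities allow. For $e\in\mathcal E_v^+$, put
$$Z_v:=\sum_{j\in\mathcal E_v^+}w_j\xi_j,\qquad \Gamma_e:=\begin{cases}w_e\xi_e/Z_v&\text{if }Z_v>0,\\ g_e&\text{if }Z_v=0.\end{cases} \tag{7}$$
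The obvious choice of weights is biased.

**Example 1.** Consider a node with two outgoing links, each failing with probability $p=1-q$, and with weights proportional to the target shares $g$ and $1-g$. The mean share of the first link is
$$q^2g+pq+p^2g=g+pq(1-2g).$$
An error of this kind is made at every hop, and such errors need not cancel along a long path.

A small correction of the weights removes the bias exactly.

**Lemma 2 (Calibration).** *Let Assumption 1 hold, and let $p_e\le p$ for all $e$, with $p/d\le\kappa$. There are weights, with $w_e=f_e$ at the origin, such that*
$$\mathbb E\,\Gamma_e=g_e,\qquad \Big|\frac{q_ew_e}{f_e}-1\Big|\le\frac{Kp}d\qquad\text{for all }e. \tag{8}$$

*Proof.* See Appendix B. ∎

The *calibrated policy* is (3) with these weights and with
$$\psi_e(\rho)=\exp\big(-[\rho-\mu_e^{-1}(c_e-\beta)]_+^2\big),$$
where $\beta=\eta/2$ unless stated otherwise. Each node can construct it from the data of its own outgoing links. Since $\varphi_e(x)=x$ for $x\le c_e-\beta$, Lemma 1 shows that
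$$Z_v>0\ \text{ and }\ \tilde\lambda_v\Gamma_e\le c_e-\beta\ \ \forall e\in\mathcal E_v^+\quad\Longrightarrow\quad \tilde f_e=\tilde\lambda_v\Gamma_e\ \ \forall e\in\mathcal E_v^+. \tag{9}$$
In particular, $\tilde f_e=f_e$ on the links leaving the origin.

The following is the main result of the paper.

**Theorem 2 (Reliability of the calibrated policy).** *For every $\eta$ and $\varepsilon>0$ there are $d_0$ and $\gamma>0$ with the following property. Let Assumptions 1 and 2 hold with $d\ge d_0$, let $L\le e^{\gamma d}$, and let $\Pi(f)\le1$. Then the calibrated policy carries $f$ with tolerance $e^{-\gamma d}$, and*
$$P(\mathcal G)\le e^{\varepsilon d}\,\Pi(f).$$

*Proof.* See Appendix C. ∎

Under these hypotheses, Theorems 1 and 2 identify the optimal loss probability up to a factor $e^{o(d)}$ as $d\to\infty$. The conditions on $L$ and $\Pi(f)$ hold automatically when $\log n=o(d)$. In that case the optimal exponent is $\min_vJ_v(f)+o(d)$, which is the probabilistic counterpart of the minimum node residual capacity.

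The expected capacity destroyed here is of order $nd$, while the worst-case budget of [2] is at most $d/\eta$. The network survives because of a screening effect. The proof shows that, outside an event of probability $e^{-\Omega(d^2)}$, every node satisfies $\tilde\lambda_v-C_v\le S_v+K\varepsilon d$. Failures more than one hop upstream thus have no effect on the leading order of the exponent.

If the exact exponent is not required, both Assumption 2 and the bound on the depth can be dropped.

**Proposition 1 (Arbitrary acyclic topologies).** *Under Assumption 1 with $d\ge K$, the calibrated policy satisfies $P(\mathcal G)\le2ne^{-\kappa d}$.*

*Proof.* See Appendix C. ∎

## IV. Reliable flow selection and critical loads

### A. Flow selection as an optimization problem

Maximizing the node residual capacity over all flows is a convex problem [2, Section IV-A]. The reliability exponent has a similar property.

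**Proposition 2 (Convexity).** *Let Assumption 2 hold, and let $j>0$. The flows that satisfy Assumption 1 and $\min_vJ_v(f)\ge j$ form a convex set.*

*Proof.* The infimum in (6) is attained at a positive $\theta$, by (11) below. Hence $J_v(f)\ge j$ if and only if $t\Lambda_v(1/t)+tj\le0$ for some $t>0$. Each summand of $t\Lambda_v(1/t)$ has the form $t\log(p_e+q_ee^{x/t})$, with $x$ affine in $f$. This is the perspective of a convex function, so it is jointly convex in $(t,f)$. Projecting onto $f$ and intersecting over $v$ preserves convexity. ∎

A flow with the best exponent can therefore be found by bisection on $j$.

### B. The critical load of regular networks

A *regular network* has $L\ge2$ layers of $W$ nodes each, so that $n=LW+1$. Consecutive layers are joined by arbitrary simple $d$-regular bipartite graphs. The origin has $d$ parallel links to each node of the first layer, and each node of the last layer has $d$ parallel links to the destination.

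All links have the same flow function, of capacity one. Those not leaving the origin fail with probability $p=1-q\in(0,1)$. The inflow is $\lambda_0=\alpha dW$, where $\alpha\in(0,q)$ is the *load*. Put
$$J(\alpha):=-\min_{\theta\ge0}\log\big[(p+qe^{\theta\alpha/q})(p+qe^{-\theta})\big]. \tag{10}$$

A weighted policy is *symmetric* if all its weights are equal and all the functions $\psi_e$ coincide. Such a policy needs no knowledge of $p$ or $\alpha$. The *throughput* of a policy is $\limsup_{T\to\infty}\sum_{e\in\mathcal E_n^-}\mathbb E\,a_e(T)$.

**Theorem 3 (Critical load).** *Fix $p$ and $\alpha$, and consider any sequence of regular networks with $d\to\infty$.*

*(a) If $\limsup(\log n)/d<J(\alpha)$, then $P(\mathcal G)\to0$ for symmetric policies. If $\liminf(\log n)/d>J(\alpha)$, then $P(\mathcal G)\to1$ for all distributed policies.*

*(b) If $\limsup(\log L)/d<J(\alpha)$, then symmetric policies have throughput $(1-o(1))\lambda_0$. If $\liminf(\log L)/d>J(\alpha)$, then there is $\delta>0$ such that, for large $d$, no distributed policy has throughput above $(1-\delta)\lambda_0$.*

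*Proof.* See Appendix D. ∎

Thus the number of nodes decides whether all of the flow arrives, and the depth decides whether almost all of it does. The wiring between the layers affects neither threshold.

### C. The price of local information

The function $J$ decreases continuously and strictly from $\log(1/p)$ to $0$ on $(0,q)$. If $(\log n)/d\to\tau\in(0,\log(1/p))$, the critical load for full transfer is therefore $J^{-1}(\tau)$. Expanding (10) near $\alpha=q$ gives
$$J(\alpha)\sim\frac{(q-\alpha)^2}{4pq},\qquad\text{so that}\qquad q-J^{-1}(\tau)\sim2\sqrt{pq\,\tau}\quad(\tau\to0).$$
An isolated node with constant inflow $\alpha d$ would have an exponent asymptotic to $(q-\alpha)^2/(2pq)$. Near capacity, the entire upstream network costs a factor of two in the exponent.

Suppose in addition that $\log L=o(d)$, and let $\alpha<\alpha'<q$. Apply Theorem 3(b) at load $\alpha'$. With probability tending to one, the limit flow delivers more than $\alpha dW$, so the surviving links admit a flow of value greater than $\alpha dW$. A planner who sees all failures can then transfer the load $\alpha$ with constant splitting ratios. For these networks the critical load is $q$ with global information and $J^{-1}(\tau)$ with local information.

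## V. Rare failures

We now keep $d$ fixed and allow any acyclic topology satisfying Assumption 1. For an intermediate node, put
$$R_v:=\sum_{e\in\mathcal E_v^+}(c_e-f_e),\qquad R_v^\circ:=f_v\Big(\min_{e\in\mathcal E_v^+}\frac{c_e}{f_e}-1\Big).$$
The first quantity is the node residual capacity of [2]. The second, the *proportional residual capacity*, is the part of it that can be used by scaling all outgoing flows together. One has $R_v^\circ\le R_v$, with equality when the outgoing links are equally utilized.

**Theorem 4 (Rare failures).** *Let Assumption 1 hold, and let $p_e\le p$ for all $e$, where $p\in(0,1)$. Let $m\ge0$ be an integer, and let $r\in(0,1]$. The following hold with constants depending only on $\eta$, $d$ and $r$.*

*(a) If $R_v^\circ\ge m+r$ at every intermediate node, then some weighted policy satisfies $P(\mathcal G)\le Knp^{m+1}$ and carries $f$ with tolerance $K(np^{m+1})^{1/2}$.*

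*(b) Suppose that each of $N$ intermediate nodes $v$ has $m+1$ outgoing links with failure probability $p$ and total capacity at least $R_v+r$. Then every distributed policy carrying $f$ with tolerance $\kappa$ satisfies $P(\mathcal G)\ge\kappa\min\{1,Np^{m+1}\}$.*

*Proof.* See Appendix E. ∎

**Example 2.** Let all capacities equal one, let $f$ split equally at each intermediate node, and let the links not leaving the origin fail with probability $p$. Suppose that $R=\min_vR_v$ is a fixed non-integer attained at a fixed fraction of the nodes, and put $m=\lfloor R\rfloor$. When $np^{m+1}$ is small, Theorem 4 shows that the optimal loss probability among policies carrying $f$ is of order $np^{m+1}$, whatever the depth. A worst-case guarantee against $m$ failures would give only a bound of order $(np)^{m+1}$.

## VI. Conclusion

We determined the reliability exponent of distributed routing under independent link failures, for acyclic networks of large degree and subexponential depth that satisfy Assumptions 1 and 2. As in the adversarial theory, the answer is computed node by node and is attained by a locally responsive policy. Here it depends on the incoming as well as the outgoing links of a node, and it covers damage proportional to the size of the network. We also found the critical load of regular layered networks, and bounds for rare failures at bounded degree.

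Several questions remain. We do not know whether the depth restriction in Theorem 2 can be removed for irregular networks, or whether $R_v^\circ$ can be replaced by $R_v$ in Theorem 4(a). When links can be bypassed, we have only the bound of Proposition 1 for large degrees. Partial capacity losses, correlated failures and finite buffers are not treated.

## Appendix A. Proof of Theorem 1

Under Assumptions 1 and 2, the convex function $\Lambda_v$ satisfies $\Lambda_v(0)=0$ and $\Lambda_v'(0)\le-\eta d$. Jensen's inequality for the incoming links and the bound $p_e\ge\eta$ for the outgoing ones give
$$\Lambda_v(\theta)\ge\theta\eta d-(d/\eta)\log(1/\eta).$$
Hence $\Lambda_v$ has a minimizer $\theta_v$, and
$$0<\theta_v\le K,\qquad \kappa d\le\Lambda_v''\le Kd\ \text{ on }[0,\theta_v+1],\qquad \kappa d\le J_v\le Kd. \tag{11}$$
For the middle estimate, note that $\Lambda_v''$ is the variance of $S_v$ under the exponentially tilted law. Under that law, each outgoing link has capacity at least $\eta$ and a survival probability bounded away from $0$ and $1$. The lower bound on $J_v$ follows from those on $\Lambda_v'(0)$ and $\Lambda_v''$.

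Define the average overload $O_v(T):=\sum_{e\in\mathcal E_v^-}a_e(T)-C_v$. Integrating (1) gives
$$\sum_{e\in\mathcal E_v^+}\rho_e(T)\ge T\,[O_v(T)]_+,\qquad \sum_e\rho_e(T)=\sum_e\rho_e(0)+\int_0^T(\lambda_0-\lambda_n(t))\,dt. \tag{12}$$
In particular, full transfer implies $\sum_e\rho_e(T)=o(T)$.

**Lemma 3 (Overload of one node).** *Let Assumptions 1 and 2 hold, with $\varepsilon\in(0,1)$, $\delta\le\kappa\varepsilon$ and $d\ge d_0(\eta,\varepsilon)$. For each intermediate node $v$ there is an event $B_v$, determined by the links incident to $v$, with the following property.*

*Let $a_e\in[0,\xi_e]$, $e\in\mathcal E_v^-$, be random variables with $\mathbb E\,a_e\ge f_e-2\delta$. Suppose that each pair $(a_e,\xi_e)$ is independent of the vector of states of the other links incident to $v$. Then $O:=\sum_ea_e-C_v$ satisfies*
$$e^{-J_v-K\varepsilon d}\le\mathbb P(B_v\cap\{O\ge2\})\le\mathbb P(B_v)\le e^{-J_v+K\varepsilon d}.$$
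*If all incoming links have the same $p_e$ and the same $f_e$, the condition on $\mathbb E\,a_e$ need only hold on average over $e$.*

*Proof.* Put $\theta=\theta_v+\varepsilon$, and define a probability measure $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P}=e^{\theta S_v-\Lambda_v(\theta)}.$$
This density is a product of factors $\ell_j(\xi_j)$ of mean one, over the links incident to $v$, and $\ell_j(1)\le1/q_j\le1/\eta$. By (11), $\mathbb E_{\mathbb Q}S_v=\Lambda_v'(\theta)\in[\kappa\varepsilon d,K\varepsilon d]$.

For an incoming link, the independence hypothesis and $a_e\le\xi_e$ give $\mathbb E_{\mathbb Q}a_e=\ell_e(1)\mathbb E\,a_e$. Also $\mathbb E_{\mathbb Q}[\xi_ef_e/q_e]=\ell_e(1)f_e$. Therefore
$$\mathbb E_{\mathbb Q}O=\Lambda_v'(\theta)+\sum_{e\in\mathcal E_v^-}\ell_e(1)(\mathbb E\,a_e-f_e)\ge\kappa\varepsilon d.$$
In the case described in the last sentence of the lemma, all the $\ell_e(1)$ are equal, so the same bound holds. Since $O\le Kd$, we get $\mathbb Q(O\ge2)\ge\kappa\varepsilon$ for large $d$.

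Let $B_v=\{|S_v-\Lambda_v'(\theta)|\le\varepsilon d\}$. Chebyshev's inequality gives $\mathbb Q(B_v^c)\le K/(\varepsilon^2d)$, so $\mathbb Q(B_v\cap\{O\ge2\})\ge\kappa\varepsilon$ for large $d$. On $B_v$ we have $|\theta S_v|\le K\varepsilon d$, and (11) gives $|\Lambda_v(\theta)+J_v|\le K\varepsilon^2d$. Hence $|\log(d\mathbb Q/d\mathbb P)-J_v|\le K\varepsilon d$ on $B_v$, which yields both bounds. ∎

**Lemma 4 (Overload of some node).** *Let $b>0$ and $\zeta\in(0,1]$, and let $B_v$, $v\in\mathcal U$, be independent events. Suppose that $\mathbb P(B_v\cap\{O_v(T)\ge b\})\ge\zeta\,\mathbb P(B_v)$ for all $v\in\mathcal U$ and all large $T$. Then*
$$P(\mathcal G)\ge\frac{\zeta^2}2\min\Big\{1,\sum_{v\in\mathcal U}\mathbb P(B_v)\Big\}.$$

*Proof.* Let $x=\sum_v\mathbb P(B_v)$, and let $X_T$ count the events $B_v\cap\{O_v(T)\ge b\}$ that occur. Then $\mathbb EX_T\ge\zeta x$ and $\mathbb EX_T^2\le x+x^2$. By the Cauchy–Schwarz inequality, $\mathbb P(X_T>0)\ge\zeta^2x/(1+x)$. With at least this probability, $X_T>0$ for infinitely many integers $T$. By (12), this excludes full transfer. ∎

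We can now prove Theorem 1. Let $e=(u,v)$, and let $e'=(u',v)$ be another incoming link that can fail. If $u'$ were equal to $u$ or upstream of it, there would be a second path from $u'$ to $v$, contrary to Assumption 2. By Remark 1, the pair $(a_e(T),\xi_e)$ is therefore independent of the states of the other links incident to $v$. So Lemma 3 applies to the variables $a_e(T)$ for all large $T$.

Each intermediate node has at most $Kd$ neighbors. A greedy coloring gives a set $\mathcal U$ of pairwise nonadjacent intermediate nodes with $\sum_{v\in\mathcal U}e^{-J_v}\ge\Pi(f)/(Kd)$. The events $B_v$, $v\in\mathcal U$, involve disjoint sets of links and are independent. Lemma 4, with $b=2$ and $\zeta=e^{-2K\varepsilon d}$, gives $P(\mathcal G)\ge e^{-K\varepsilon d}\min\{1,\Pi(f)\}$ for large $d$. Rescaling $\varepsilon$ completes the proof. ∎

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We argue by induction on $v$, and so assume that $\lambda_v(t)\to\lambda$. There is nothing to prove if all outgoing links have failed. Otherwise let $\mathcal S$ be the set of surviving outgoing links. For $s\in(0,\infty)$, let $r_e$ solve $\mu_e(r_e)=sw_e\psi_e(r_e)$, and put
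$$F(s):=\sum_{e\in\mathcal S}\mu_e(r_e)=\sum_{e\in\mathcal S}\varphi_e(sw_e).$$
The function $F$ increases continuously and strictly from $0$ to $C_v$.

Suppose that $F(s)>\lambda$, and let $\mathcal A=\{e\in\mathcal S:\rho_e(t)>r_e\}$. Monotonicity of the $\psi_e$ gives $\sum_{\mathcal A}G_e^v\le\sum_{\mathcal A}\mu_e(r_e)/F(s)$. For almost every $t$, therefore,
$$\frac d{dt}\sum_{e\in\mathcal S}[\rho_e-r_e]_+\le\Big(\frac{\lambda_v(t)}{F(s)}-1\Big)\sum_{e\in\mathcal A}\mu_e(r_e).$$
For large $t$, the right side is below a negative constant whenever $\mathcal A\neq\emptyset$. Hence eventually $\rho_e\le r_e$ for all $e\in\mathcal S$.

Suppose that $F(s)<\lambda$. A failed link satisfies $\dot\rho_e\ge\lambda_v(t)w_e\psi_e(\rho_e)/\sum_jw_j$, so its density diverges and $\psi_e(\rho_e)\to0$. With $\mathcal A=\{e\in\mathcal S:\rho_e(t)<r_e\}$, it follows that $\sum_{\mathcal A}G_e^v\ge\sum_{\mathcal A}\mu_e(r_e)/(F(s)+o(1))$. The same argument, applied to $\sum_{\mathcal S}[r_e-\rho_e]_+$, shows that eventually $\rho_e\ge r_e$ for all $e\in\mathcal S$.

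Letting $F(s)$ approach $\min\{\lambda,C_v\}$ proves (4). ∎

*Proof of Lemma 2.* At the origin, $w_e=f_e$ satisfies (8). Fix an intermediate node $v$. For $x\in[1/2,2]^{\mathcal E_v^+}$, put $w_e=x_ef_e/q_e\in[\eta/2,2]$, and let
$$\bar Z:=\mathbb EZ_v\ge\eta d/2,\qquad y_e:=\mathbb E[1/Z_v\mid\xi_e=1].$$
We claim that $|\bar Zy_e-1|\le Kp/d$.

Condition on $\xi_e=1$. Then $Z_v\ge\eta/2$, and $Z_v$ has mean $z=\bar Z+p_ew_e$. Its variance is at most $Kpd$, and its fourth central moment is at most $Kpd^2$. Distinguishing the cases $Z_v\ge z/2$ and $Z_v<z/2$ gives
$$\frac{(Z_v-z)^2}{Z_v}\le\frac{2(Z_v-z)^2}z+\frac{8(Z_v-z)^4}{\eta z^2}.$$
The conditional mean of the left side is $z(zy_e-1)$, and that of the right side is at most $Kp$. This proves the claim.

If $p/d$ is small enough, the continuous map $x\mapsto(1/(\bar Zy_e))_e$ thus sends the box into itself. By Brouwer's theorem it has a fixed point, which satisfies $|x_e-1|\le Kp/d$. At this point,
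$$\mathbb E[\Gamma_e\mathbf 1\{Z_v>0\}]=q_ew_ey_e=f_e/\bar Z.$$
Summing over $e$ gives $\mathbb P(Z_v>0)=f_v/\bar Z$. The last display therefore equals $g_e\mathbb P(Z_v>0)$, and so $\mathbb E\,\Gamma_e=g_e$. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

We write each inflow as a martingale plus a correction from the nodes that cannot split proportionally. We bound the martingale independently of the depth, and then show that those nodes are too sparse to matter.

Consider the random walk that leaves each node along link $e$ with probability $g_e$. Let $h_v(u)$ be the probability that it visits $v$ when started at $u$, with $h_v(v)=1$. For intermediate nodes $u<v$,
$$\sum_{0<u'<v}h_v(u')\le\frac L{\eta^2},\qquad \sum_{e\in\mathcal E_u^+}h_v(e^+)\le\frac d{\eta^2}h_v(u),\qquad h_v(u)\le\frac1{\eta d}. \tag{13}$$
The first bound holds because the walk from the origin visits $u'$ with probability $f_{u'}/\lambda_0$, so that $\sum_{0<u'<v}f_{u'}h_v(u')\le Lf_v$. The second follows from (2). The third needs Assumption 2, under which the walk from $u$ visits at most one parent of $v$, and that parent has a single link to $v$.

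The differences $x_v=\tilde\lambda_v-f_v$ satisfy $x_0=0$ and $x_v=\sum_{e=(u,v)}(g_ex_u+\tilde f_e-g_e\tilde\lambda_u)$. Solving this recursion gives
$$\tilde\lambda_v-f_v=\sum_{0<u<v}\ \sum_{e\in\mathcal E_u^+}(\tilde f_e-g_e\tilde\lambda_u)\,h_v(e^+). \tag{14}$$

**Lemma 5 (Depth-free energy bound).** *Let $\mathcal A$ be a set of intermediate nodes, and let $H=\sum_{v\in\mathcal A}h_v$. For $e\in\mathcal E_u^+$, put $b_e=H(e^+)-\sum_{j\in\mathcal E_u^+}g_jH(j^+)$. Then*
$$\sum_ef_eb_e^2\le2\sum_{v\in\mathcal A}f_vH(v).$$

*Proof.* The average subtracted in $b_e$ equals $H(u)-\mathbf 1\{u\in\mathcal A\}$. Since $H(n)=0$, conservation of $f$ gives
$$\sum_ef_eb_e^2=\sum_{0<u<n}f_uH(u)^2-\sum_{0\le u<n}f_u\big(H(u)-\mathbf 1\{u\in\mathcal A\}\big)^2.$$
The right side equals $\sum_{v\in\mathcal A}f_v(2H(v)-1)-\lambda_0H(0)^2$. ∎

In the rest of this appendix, $\varepsilon\in(0,\eta/4]$, the weights satisfy (8), and $d$ is large in terms of $\eta$ and $\varepsilon$.

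**Lemma 6 (Fluctuations at one node).** *Let $u$ be an intermediate node, and let $0\le\lambda\le d/\eta^2$. Let $b\in\mathbb R^{\mathcal E_u^+}$ satisfy $\sum_eg_eb_e=0$ and $\max_e|b_e|\le\eta^5/64$. Then $D=\lambda\sum_e\Gamma_eb_e$ satisfies $\mathbb E\,e^D\le e^{K\|b\|^2}$.*

*Proof.* By (8), $\mathbb ED=0$, so $\mathbb E\,e^D\le1+\mathbb E[D^2e^{|D|}]$.

We have $\mathbb EZ_u\ge3f_u/4$ and $w_e\le2$. Hoeffding's inequality [15] gives $\mathbb P(Z_u<f_u/2)\le e^{-\eta^3d/32}$. Since $|D|\le\eta^3d/64$ and $D^2\le Kd^2\|b\|^2$, this event contributes at most $K\|b\|^2$ to $\mathbb E[D^2e^{|D|}]$.

On the complementary event, $|D|\le K|Y|$, where $Y=\sum_ew_e\xi_eb_e$. By (8),
$$|\mathbb EY|=\Big|\sum_e(q_ew_e-f_e)b_e\Big|\le K\|b\|.$$
The summands of $Y$ are independent and bounded by $2|b_e|$. Hence $\mathbb EY^4\le K\|b\|^4$, and Hoeffding's lemma gives $\mathbb E\,e^{t|Y|}\le Ke^{Kt^2\|b\|^2}$ for $t\ge0$. By the Cauchy–Schwarz inequality, this event contributes at most $K\|b\|^2e^{K\|b\|^2}$. The inequality $1+xe^x\le e^{2x}$, valid for $x\ge0$, finishes the proof. ∎

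For an intermediate node $v$, define
$$M_v:=\sum_{0<u<v}\tilde\lambda_u\sum_{e\in\mathcal E_u^+}(\Gamma_e-g_e)h_v(e^+). \tag{15}$$
Reveal the states of the outgoing links node by node, in increasing order. The inflow $\tilde\lambda_u\le d/\eta^2$ is known before the links leaving $u$ are revealed, so the terms of (15) are martingale differences. Call $v$ *deviant* if
$$M_v+(1+\varepsilon)(f_v-Z_v)>\varepsilon\eta d/2,$$
and let $\mathcal D$ be the set of deviant nodes.

**Lemma 7 (Deviant nodes are sparse).** *Let $\mathcal A$ be a set of $k$ intermediate nodes. If $k=1$, or if $k\le d$ and Assumption 2 holds, then*
$$\mathbb P(\mathcal A\subseteq\mathcal D)\le2e^{-\kappa\varepsilon^2dk}.$$

*Proof.* Use the notation of Lemma 5. In either case $H\le2/\eta$ away from the origin, by (13) in the second case. Thus $|b_e|\le2/\eta$, and Lemma 5 gives $\sum_eb_e^2\le Kdk$. Moreover,
$$M:=\sum_{v\in\mathcal A}M_v=\sum_{0<u<n}\tilde\lambda_u\sum_{e\in\mathcal E_u^+}\Gamma_eb_e.$$
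Applying Lemma 6 conditionally at each node gives $\mathbb E\,e^{\theta M}\le e^{K\theta^2dk}$ for $0\le\theta\le\kappa$. Taking $\theta$ to be a small multiple of $\varepsilon$, we obtain
$$\mathbb P(M>\varepsilon\eta dk/4)\le e^{-\kappa\varepsilon^2dk}.$$

By (8), $|f_v-\mathbb EZ_v|\le K$. Hoeffding's inequality therefore gives the same bound for the event $\sum_{v\in\mathcal A}(f_v-Z_v)>\varepsilon\eta dk/8$. If $\mathcal A\subseteq\mathcal D$, one of these two events occurs. ∎

Call an intermediate node $u$ *strained* if $\tilde\lambda_u>(1+\varepsilon)Z_u$, and let $\mathcal I$ be the set of strained nodes. By (2) and (8), $(1+\varepsilon)w_e\le c_e-\eta/2$. It follows from (9) that
$$u\notin\mathcal I\quad\Longrightarrow\quad\tilde f_e=\tilde\lambda_u\Gamma_e\le(1+\varepsilon)w_e\xi_e\qquad(e\in\mathcal E_u^+). \tag{16}$$
This also holds if $Z_u=0$, because then $\tilde\lambda_u=0$. In particular, a node that is not strained passes on all of its inflow.

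At a strained node, $-d/\eta^2\le\tilde f_e-\tilde\lambda_u\Gamma_e\le1$. Put $\sigma_v:=\sum_{u\in\mathcal I,\,u<v}h_v(u)$. Then (14)–(16) and the second bound in (13) give
$$M_v-\frac{d^2}{\eta^4}\sigma_v\le\tilde\lambda_v-f_v\le M_v+\frac d{\eta^2}\sigma_v. \tag{17}$$
A strained node $v$ satisfies $\tilde\lambda_v-f_v+(1+\varepsilon)(f_v-Z_v)>\varepsilon f_v\ge\varepsilon\eta d$. With $\sigma:=\varepsilon\eta^3/2$, we conclude that
$$v\in\mathcal I\ \text{ and }\ \sigma_v\le\sigma\quad\Longrightarrow\quad v\in\mathcal D. \tag{18}$$

*Proof of Proposition 1.* Take $\varepsilon=\eta/4$. If flow is lost, some node is strained. The first strained node has $\sigma_v=0$, so it is deviant by (18). Lemma 7 with $k=1$ and a union bound give the result. ∎

*Proof of Theorem 2.* Let $\Omega$ be the event that
$$\sum_{u\in\mathcal D,\,u<v}h_v(u)\le\sigma\qquad\text{for every intermediate }v.$$
On $\Omega$, induction on $v$ and (18) show that $\mathcal I\subseteq\mathcal D$ and that $\sigma_v\le\sigma$ for all intermediate $v$.

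We first bound $\mathbb P(\Omega^c)$. Put $k=\lfloor\sigma\eta d/2\rfloor$. Fix $v$, and let $X$ be the sum of $\prod_{i=1}^kh_v(u_i)$ over all ordered $k$-tuples of distinct deviant nodes $u_i<v$. Suppose that the inequality defining $\Omega$ fails at $v$. Since $h_v(u)\le1/(\eta d)$, removing fewer than $k$ deviant nodes leaves a total weight of at least $\sigma/2$. Hence $X\ge(\sigma/2)^k$.

On the other hand, Lemma 7 and (13) give $\mathbb EX\le2(L\eta^{-2}e^{-\kappa\varepsilon^2d})^k$. Choose $\gamma$ to be a sufficiently small multiple of $\varepsilon^2$. By (11), $n-1\le e^{Kd}\Pi(f)$. Markov's inequality and a union bound over $v$ now yield, for large $d$,
$$\mathbb P(\Omega^c)\le2(n-1)\Big(\frac{2Le^{-\kappa\varepsilon^2d}}{\sigma\eta^2}\Big)^k\le\Pi(f)\,e^{-\kappa\varepsilon^3d^2}. \tag{19}$$

Next, every intermediate parent $u$ of $v$ has $h_v(u)\ge\eta^2/d$. On $\Omega$, node $v$ therefore has at most $\sigma d/\eta^2\le\varepsilon d$ strained parents, and each sends it at most one unit of flow. The other parents obey (16), or are the origin. Together with (8), this gives
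$$\tilde\lambda_v-C_v\le(1+\varepsilon)\sum_{e\in\mathcal E_v^-}w_e\xi_e+\varepsilon d-C_v\le S_v+K\varepsilon d. \tag{20}$$
Chernoff's bound at $\theta_v\le K$ gives $\mathbb P(S_v>-K\varepsilon d)\le e^{-J_v+K\varepsilon d}$. From (5), (19) and (20), we obtain $P(\mathcal G)\le(e^{K\varepsilon d}+1)\Pi(f)$.

It remains to check the mean flow. Since $\Pi(f)\le1$, Lemma 7 and (19) give $\mathbb P(u\in\mathcal I)\le3e^{-\kappa\varepsilon^2d}$. Taking expectations in (17) and using (13), we find
$$\mathbb E\tilde\lambda_v\ge f_v-Kd^2Le^{-\kappa\varepsilon^2d}.$$
For $e\in\mathcal E_v^+$, the variables $\Gamma_e$ and $\tilde\lambda_v$ are independent. By (16), therefore,
$$\mathbb E\tilde f_e\ge g_e\,\mathbb E\tilde\lambda_v-\frac d{\eta^2}\mathbb P(v\in\mathcal I)\ge f_e-e^{-\gamma d}.$$
Finally, $\mathbb E\,a_e(T)\to\mathbb E\tilde f_e$ by Lemma 1. Rescaling $\varepsilon$ completes the proof. ∎

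## Appendix D. Proof of Theorem 3

The flow $f_e\equiv\alpha$ satisfies Assumptions 1 and 2 with $\eta=\min\{\alpha,q-\alpha,p\}$. Beyond the first layer, $J_v=dJ(\alpha)$. In the first layer, $J_v\ge dJ(\alpha)$ by Jensen's inequality.

*Symmetric policies.* Rescaling the weights at a node does not change the policy. We may thus take $w_e=\alpha/q$ at the intermediate nodes, and (8) holds by symmetry. By Lemma 1, the origin sends $\alpha$ on each link. An intermediate node $u$ sends $\tilde f_e=\lambda_u'\Gamma_e$, where $\lambda_u'=\min\{\tilde\lambda_u,C_u\}$, whether or not it is strained.

Let $M_v'$ be (15) with $\tilde\lambda_u$ replaced by $\lambda_u'$. Since $\lambda_u'\le\tilde\lambda_u$, identity (14) gives $\tilde\lambda_v-f_v\le M_v'$, with no correction term.

Condition on the links leaving earlier nodes and on $C_u$. Then $\lambda_u'$ is fixed, and by exchangeability $Y=\sum_e\Gamma_eb_e$ has mean zero whenever $\sum_eb_e=0$. For a variable of mean zero, $t\mapsto\mathbb E\,e^{tY}$ is nondecreasing on $t\ge0$. Replacing $\tilde\lambda_u$ by $\lambda_u'$ therefore preserves the bound of Lemma 6.

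Consequently, Lemma 7 remains true when deviant nodes are defined using $M_v'$. With this definition, every strained node is deviant.

The probability that $v$ has at least $\lceil\varepsilon d\rceil$ strained parents is thus at most $2^{d+1}e^{-\kappa\varepsilon^3d^2}$. Outside this event, (20) holds, because the other intermediate parents still send at most $(1+\varepsilon)w_e\xi_e$. Since $\varepsilon$ is arbitrary,
$$\mathbb P(\tilde\lambda_v>C_v)\le e^{-d(J(\alpha)-o(1))},$$
uniformly in $v$, $L$ and $W$. By (5), the loss probability is at most $n$ times this bound. The expected lost fraction of $\lambda_0$ is at most $L/\alpha$ times this bound. This proves the first statements of (a) and (b).

*Arbitrary policies.* Fix a small $\varepsilon$, take $\delta<\alpha/2$ as in Lemma 3, and let $\pi=e^{-dJ(\alpha)-K\varepsilon d}$ be the lower bound in that lemma. Let $A_\ell(T)$ be the sum of $a_e(T)$ over the links entering layer $\ell$. Each node has average inflow at most $d$. Hence, if $A_\ell(T)$ has mean at least $(\alpha-\delta)dW$, then at least $\delta W$ nodes of layer $\ell$ have mean inflow at least $(\alpha-2\delta)d$. The same holds for conditional means.

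For (a), let $E_\ell$ be the event that $A_\ell(T)\ge\lambda_0-1$ and that $O_v(T)\le1$ throughout layer $\ell$. By conservation of mass and (12), the inequality $\sum_e\rho_e(T)\le T$ implies all the events $E_\ell$.

Fix $\ell\ge2$, and condition on the states of the links leaving layers $1,\dots,\ell-2$. By Remark 1, the flows leaving distinct nodes of layer $\ell-1$ are then independent. There are two cases.

- The conditional mean of $A_\ell(T)$ is below $(\alpha-\delta)dW$. Then Hoeffding's inequality bounds the conditional probability of $E_\ell$ by $e^{-\delta^2W/2}$.
- Otherwise, at least $\delta W$ nodes have conditional mean inflow at least $(\alpha-2\delta)d$. Each shares a parent with fewer than $d^2$ others, so at least $\delta W/d^2$ of them have pairwise disjoint sets of parents. Their overloads are conditionally independent. By Lemma 3, each is at least $2$ with conditional probability at least $\pi$.

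For large $d$, the conditional probability of $E_\ell$ is at most $\exp(-\pi\delta W/d^2)$ in both cases. The event $E_\ell$ is determined by the links leaving layers $1,\dots,\ell$, so these bounds multiply over even $\ell$. Full transfer implies $\sum_e\rho_e(T)\le T$ for all large $T$. Fatou's lemma therefore gives
$$1-P(\mathcal G)\le\exp\big(-\lfloor L/2\rfloor\pi\delta W/d^2\big).$$
This tends to zero if $\liminf(\log n)/d>J(\alpha)$ and $\varepsilon$ is small enough.

For (b), suppose that $\mathbb EA_\ell(T)\ge(\alpha-\delta)dW$ for all $\ell\ge2$. Lemma 3 and (12) give
$$2\pi\delta W(L-1)T\le\mathbb E\sum_e\rho_e(T)\le\sum_e\rho_e(0)+\alpha dWT.$$
If $\liminf(\log L)/d>J(\alpha)$ and $\varepsilon$ is small, this is impossible for large $d$ and all large $T$. Hence some layer has $\mathbb EA_\ell(T)<(\alpha-\delta)dW\le(1-\delta)\lambda_0$. The average arrival rate at the destination exceeds $A_\ell(T)$ by at most $\sum_e\rho_e(0)/T$. Letting $T\to\infty$ proves the claim. ∎

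## Appendix E. Proof of Theorem 4

In this appendix, constants may depend on $\eta$, $d$ and $r$.

*Part (a).* Since $m\le d/\eta$, we may assume that $p$ is small, the other case being trivial for large $K$. Use the calibrated policy with $\beta=r\eta^2/(4d)$. By (8), $w_e=f_e(1+O(p))$.

For an intermediate node $v$ and $e\in\mathcal E_v^+$, put $\hat c_e:=g_e(f_v+R_v^\circ)\le c_e$. Let $j_v$ be the number of failed links leaving $v$. Call $v$ *safe* if
$$\tilde\lambda_v-f_v+j_v\le m+r/2.$$
At a safe node, $\sum_e\xi_e\hat c_e\ge f_v+R_v^\circ-j_v\ge\tilde\lambda_v+r/2$. Hence $Z_v>0$ and
$$\tilde\lambda_v\Gamma_e\le(1+Kp)\Big(1-\frac{r\eta}{2d}\Big)c_e\le c_e-\beta.$$
By (9), a safe node splits according to $\Gamma$ and loses no flow.

Fix $v$, and define the martingale differences
$$D_u:=\min\{\tilde\lambda_u,f_u+R_u^\circ\}\sum_{e\in\mathcal E_u^+}(\Gamma_e-g_e)h_v(e^+),\qquad0<u<v.$$
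If all these nodes $u$ are safe, (14) gives $\tilde\lambda_v-f_v=\sum_uD_u$.

Let $\omega_u\le1$ be the difference between the largest and the smallest value of $h_v(e^+)$ over $e\in\mathcal E_u^+$. Lemma 5 with $\mathcal A=\{v\}$ gives $\sum_u\omega_u^2\le K$. Surviving links have $\Gamma_e\ge(1-Kp)g_e$, so
$$\sum_e[g_e-\Gamma_e]_+\le Kp+\sum_e(1-\xi_e)g_e.$$
Since $\hat c_e\le1$, it follows that
$$|D_u|\le(j_u+Kp)\,\omega_u. \tag{21}$$

Put $s=r/(4(m+1))$. Call $u$ *near* if $\omega_u>s$, and *far* otherwise. There are at most $K$ near nodes. The probability that more than $m$ links fail among those leaving $v$ and the near nodes is thus at most $Kp^{m+1}$. Outside this event, (21) gives
$$j_v+\sum_{u\text{ near}}D_u\le m+Kp\le m+r/4.$$

For the far nodes, take $\theta=s^{-1}\log(1/p)$. The function $\chi(x)=e^x-1-x$ satisfies $\chi(x)\le\chi(|x|)$, and also $\chi(tx)\le t^2\chi(x)$ for $t\in[0,1]$ and $x\ge0$. Conditionally on the earlier nodes, (21) therefore gives
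$$\mathbb E\,e^{\theta D_u}\le1+(\omega_u/s)^2\,\mathbb E\,p^{-(j_u+Kp)}\le1+K\omega_u^2.$$
Here we used $\mathbb E\,p^{-j_u}\le2^{d/\eta}$ and the boundedness of $p^{-Kp}$. Multiplying these bounds and applying Markov's inequality, we obtain
$$\mathbb P\Big(\sum_{u\text{ far}}D_u>r/4\Big)\le Ke^{-\theta r/4}=Kp^{m+1}.$$

Thus $v$ is the first unsafe node with probability at most $Kp^{m+1}$. All nodes are safe except with probability $Knp^{m+1}$, which proves the bound on $P(\mathcal G)$.

When all nodes are safe, $\tilde f_e=(f_v+\sum_uD_u)\Gamma_e$ for $e\in\mathcal E_v^+$. The right side has mean $f_e$, and its second moment is at most $K$ by (21) and the orthogonality of the $D_u$. The Cauchy–Schwarz inequality gives $\mathbb E\tilde f_e\ge f_e-K(np^{m+1})^{1/2}$.

*Part (b).* For each of the $N$ nodes, let $B_v$ be the event that its $m+1$ specified links fail. These events are independent, and each has probability $p^{m+1}$. On $B_v$ we have $C_v\le f_v-r$.

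If the tolerance is small enough and $T$ is large, the average inflow $\sum_{e\in\mathcal E_v^-}a_e(T)$ has mean at least $f_v-r/4$. It is bounded by $d/\eta^2$, so it is at least $f_v-r/2$ with probability at least $\kappa$. By Remark 1, it is independent of $B_v$. Lemma 4, with $b=r/2$ and $\zeta=\kappa$, completes the proof. ∎

## References

[1] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Robust distributed routing in dynamical flow networks – Part I: Locally responsive policies and weak resilience," arXiv:1102.1107, 2011. Journal version in *IEEE Transactions on Automatic Control*, vol. 58, no. 2, pp. 317–332, 2013.

[2] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Robust distributed routing in dynamical flow networks – Part II: Strong resilience, equilibrium selection and cascaded failures," arXiv:1103.4893, 2011. Journal version in *IEEE Transactions on Automatic Control*, vol. 58, no. 2, pp. 333–348, 2013. Numbered statements of [1] and [2] refer to the arXiv versions.

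[3] G. Como, E. Lovisari, and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," arXiv:1308.1993, 2013.

[4] K. Savla, G. Como, and M. A. Dahleh, "Robust network routing under cascading failures," *IEEE Transactions on Network Science and Engineering*, vol. 1, no. 1, pp. 53–66, 2014.

[5] G. Como, "On resilient control of dynamical flow networks," *Annual Reviews in Control*, 2017. arXiv:1701.03614.

[6] L. Jin and S. Amin, "Stability of fluid queueing systems with parallel servers and stochastic capacities," *IEEE Transactions on Automatic Control*, vol. 63, no. 11, pp. 3948–3955, 2018.

[7] Q. Xie and L. Jin, "Resilience of dynamic routing in the face of recurrent and random sensing faults," arXiv:1909.11040, 2019.

[8] G. Bankhamer, R. Elsässer, and S. Schmid, "Randomized local fast rerouting for datacenter networks with almost optimal congestion," arXiv:2108.02136, 2021.

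[9] D. R. Karger, "Random sampling in cut, flow, and network design problems," *Mathematics of Operations Research*, vol. 24, no. 2, 1999.

[10] S. N. Coppersmith, C.-h. Liu, S. Majumdar, O. Narayan, and T. A. Witten, "Model for force fluctuations in bead packs," *Physical Review E*, vol. 53, 1996.

[11] M. Braverman, A. Rao, R. Raz, and A. Yehudayoff, "Pseudorandom generators for regular branching programs," *SIAM Journal on Computing*, vol. 43, no. 3, 2014.

[12] S. T. Berry, "Estimating discrete-choice models of product differentiation," *RAND Journal of Economics*, vol. 25, no. 2, 1994.

[13] F. P. Kelly, "Effective bandwidths at multi-class queues," *Queueing Systems*, vol. 9, 1991.

[14] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM Journal on Optimization*, vol. 17, no. 4, 2006.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.
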